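# How Wide Is the Outer Ball? On the Optimal Power-Law Exponent of Distance-Based Vector Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Faghfoor Maghrebi, Eslami, and Dayan recently found that graph-based vector search at fixed recall often costs a power of the dataset size $N$. They attribute this to local intrinsic dimensionality (LID), which grows like $a\ln N$. In their model, a query pays for all points within $1+\varepsilon$ times its nearest neighbor distance. The constant $\varepsilon$, and with it the exponent, is left undetermined.

We determine the best exponent that a nondecreasing LID curve can guarantee. We consider i.i.d. Euclidean data of unrestricted ambient dimension, and all indexes that see the query only through its distances to stored vectors. For queries drawn from the data distribution, the worst-case cost is given by the model with $1+\varepsilon=\sqrt{2+\sqrt3}\approx1.932$. When LID equals $a\ln N$, the exponent is $1-(2+\sqrt3)^{-a/2}$. We construct distributions, depending on $N$, on which no such index does better. A polynomial-size index built from the dataset approaches this exponent, although it is not a graph index.

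For out-of-distribution queries, the constant rises to exactly $\sqrt5$. Greedy search on a layered graph of polynomial degree approaches that bound.

## 1 Introduction

Graph indexes such as HNSW [2] and Vamana [3] answer a nearest neighbor query by computing its distance to a small, adaptively chosen part of the dataset. The number of these computations is the usual measure of their cost.

**The Power Law.** Faghfoor Maghrebi, Eslami, and Dayan [1] measured this cost on growing subsamples of eight datasets. Over most of the range, it grows like a power of $N$ with exponent below one, while the LID of a typical query grows linearly in $\log N$. They connect the two observations through an *outer ball* around the query, whose radius is $1+\varepsilon$ times the nearest neighbor distance. The cost is modeled as the number of points in this ball.

**What Does LID Guarantee?** The proofs in [1] concern particular graphs on uniform or locally uniform data. The authors argue that the explanation extends to other data as long as intrinsic dimensionality follows the same trend. If so, an LID curve measured on typical queries should yield a search budget. This leads to our question: *given only the LID curve, what is the smallest exponent that any index can guarantee?*

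**Core Contribution: The Optimal Exponent.** We answer the question for i.i.d. Euclidean data and indexes that access the query through distance computations. The outer-ball model gives the exact worst-case exponent when $1+\varepsilon=\sqrt{2+\sqrt3}$. The lower bound covers every graph, degree, and search rule (Section 4). The matching upper bound assumes no manifold structure or uniformity, and its index does not know the distribution (Section 5).

**Additional Contribution: Out-of-Distribution Queries.** If queries may come from a different distribution, the same LID curve can force a strictly larger exponent. The optimal ratio becomes $\sqrt5$ (Section 6).

*Table 1: Worst-case cost exponents of distance-based search when LID equals $a\ln N$.*

| Setting | Ratio $1+\varepsilon$ | Exponent | At $a=1$ |
|---|---|---|---|
| Classical triangle-inequality bound | $3$ | at most $1-3^{-a}$ | 0.667 |
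| Arbitrary queries (tight) | $\sqrt5$ | $1-5^{-a/2}$ | 0.553 |
| In-distribution queries (tight) | $\sqrt{2+\sqrt3}$ | $1-(2+\sqrt3)^{-a/2}$ | 0.482 |

## 2 Background

This section fixes the model and reviews the closest earlier bounds.

**Workloads.** A *workload* specifies, for each $N$, distributions $\mu$ and $\nu$ on some $\mathbb R^d$. The dataset consists of $N$ independent draws from $\mu$, and the query $q$ is an independent draw from $\nu$. The workload is *in-distribution* if $\nu=\mu$. The distributions and $d$ may depend on $N$, as the sphere does in the sparse regime of [1]. We write $B(q,r)$ for the closed ball and $F_q(r)=\mu(B(q,r))$. Points are counted with multiplicity.

**Distance-Based Indexes.** An index is *distance-based* if it learns about $q$ only by requesting distances $|q-x|$ to data points $x$. Its cost is the number of requests. Preprocessing and all other computation are free. HNSW and in-memory Vamana are distance-based. Methods that read the query's coordinates, such as hashing and product quantization, are not.

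**LID.** The LID of $q$ at radius $r$ is $d\ln F_q(r)/d\ln r$ [4]. Its LID at dataset size $n$ is this quantity at the radius where $F_q(r)=1/n$, since that is where the nearest neighbors lie.

**Bounds from Ball Growth.** Karger and Ruhl [5] obtain logarithmic search when doubling a radius multiplies the number of points by at most a constant. The cost is polynomial in that constant, as it also is for cover trees [6]. A basic step in this literature refines a nearest neighbor $x$ in a sample to one in a larger sample [5, 7, 8]. If $|q-x|=r$, it suffices to scan $B(x,2r)\subseteq B(q,3r)$, which gives the first row of Table 1. We keep this sampling framework and replace the scan. The use of queries that are exchangeable with the data goes back to Clarkson [7].

**Lower Bounds and Random Data.** Krauthgamer and Lee [9] characterize efficient distance-based approximate search in general metrics by doubling dimension. Like them, we hide the answer among equidistant alternatives. The new difficulty is to do so in Euclidean space, for typical queries, under a prescribed LID curve. Daliri et al. [10] prove worst-case lower bounds for graph-based search. Laarhoven [11], Prokhorenkova and Shekhovtsov [12], and Lu [13] analyze graphs on random spherical data. To our knowledge, the optimal Euclidean exponent for a given LID curve was not previously known.

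## 3 How LID Constrains Search Cost

We first turn a measured LID curve into a precise hypothesis, and then state what it implies.

### 3.1 Growth Profiles

A *profile* is a continuously differentiable function $g:(0,\infty)\to(0,\infty)$ such that $g(1)=1$, $g(s)\to0$ as $s\to\infty$, and $-sg'(s)$ is positive and nonincreasing. A workload *follows* $g$ if there are $s_0<1$ and $s_N\to\infty$ such that, with probability $1-o(1)$, the query has a radius $r_q>0$ with

$$F_q(sr_q)=(1+o(1))\,N^{-g(s)}\qquad\text{for } s_0\le s\le s_N. \tag{1}$$

The error term is uniform in $q$ and $s$.

The right side of (1) has LID $-sg'(s)\ln N$ at dataset size $n=N^{g(s)}$. Our monotonicity condition therefore says that LID does not fall as data is added. The profile $g(s)=s^{-a}$ describes LID equal to $a\ln n$.

An outer ball of ratio $\theta$ contains about $N^{1-g(\theta)}$ points. For $g(s)=s^{-a}$, this exponent is $1-\theta^{-a}$. The exponent $a\ln\theta$ in [1, Corollary 2] is its first-order approximation, obtained by holding LID constant across the ball.

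### 3.2 The Range of Possible Costs

Growing LID does not by itself force a power law.

**Proposition 1 (An Easy Workload).** *For every $a>0$, some in-distribution workload follows $g(s)=s^{-a}$ and admits exact nearest neighbor search with $O(\log N)$ distance computations.*

*Proof.* The function $\psi(x)=(\ln\frac1{2x})^{-2/a}$ is increasing and concave near $0$. Extend it along a tangent to $[0,1]$. It is then a nonnegative mixture of the functions $\min(x,h)$. Since
$$\min(|x-y|,h)=\tfrac12\|\mathbf 1_{[x,x+h]}-\mathbf 1_{[y,y+h]}\|_2^2,$$
the distance $\sqrt{\psi(|x-y|)}$ is Euclidean on every finite set.

Let $\mu$ be uniform on $N^3$ equally spaced points of $[0,1]$ under this distance. For small $r$ and $q$ away from the endpoints, $F_q(r)=\exp(-r^{-a})+O(N^{-3})$. This gives (1) with $r_q=(\ln N)^{-1/a}$. Along the sorted distinct data points, the distance to $q$ first falls and then rises, so binary search finds its minimum. ∎

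An LID curve can therefore only give an upper bound on cost. Our main theorem identifies the best one.

**Theorem 2 (Optimal Exponent).** *Fix a profile $g$, an integer $k\ge1$, and $\delta>0$. Let $\theta_*=\sqrt{2+\sqrt3}$ for the class of in-distribution workloads, and $\theta_*=\sqrt5$ for the class of all workloads.*

*(a) Some workload in the class follows $g$ and has the following property. Every distance-based index with expected cost at most $N^{1-g(\theta_*)-\delta}$ has expected recall $o(1)$ for the $k$ nearest neighbors, even if it knows $\mu$ and $\nu$.*

*(b) There is a randomized distance-based index of polynomial size and cost at most $N^{1-g(\theta_*)+\delta}$, built without knowledge of $\mu$ or $\nu$. On every workload in the class that follows $g$, it returns the $k$ nearest neighbors with probability $1-o(1)$.*

The theorem also covers constant LID. Let $D=\gamma\ln N$ with $0<\gamma\ln\theta_*<1$. Take $g(s)=1-\gamma\ln s$ for $s\le\theta_*$, continued differentiably by a multiple of a negative power of $s$. Ball masses then grow like $r^D$ throughout the outer ball, as in [1, Theorem 1], and the optimal exponent is that of $\theta_*^{D}$.

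## 4 A Lower Bound for Every Distance-Based Index

This section proves Theorem 2(a) for in-distribution workloads.

### 4.1 Anatomy of a Hard Workload

**A Hidden Label.** Consider queries $f_v+e_b$, where the $e_b$ are unit vectors and all the $f_v$ and $e_b$ are orthogonal. The *label* $b$ takes one of $m$ values. The query's neighbors, which we call *targets*, lie near $(1+t)e_b$. If $|f_v|^2=1-t^2$, they are at distance one. A distance computation tests only one label, so the search costs about $m$.

**Two Limits.** The profile limits $m$ in two ways. First, the targets of all other labels appear at squared distance $3+2t$ from the query. Second, queries must be typical data points, so their total mass must exceed that of the targets. They appear at squared distance $4-2t^2$ from one another. The smaller of these two values is largest at $t=(\sqrt3-1)/2$, where both equal $2+\sqrt3$.

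**Decoys.** To obtain the prescribed profile, we add *decoys*, which lie near many queries and carry no label. They are an extreme form of the hubs seen in high-dimensional data [14]. Their total mass is negligible, yet they make up almost all of each ball that reaches beyond the targets. A tree of decoys does this at every scale.

### 4.2 Construction and Analysis

**Parameters.** Fix $0<t<(\sqrt3-1)/2$, so that $3+2t<4-2t^2$. Choose constants $U,\lambda,\kappa$ with
$$3<U<3+2t<\kappa\lambda<2\lambda<4-2t^2,\qquad \lambda<\kappa<2.$$
Then $u_0=t^2+\lambda-1$ lies in $(0,1)$. For a constant $\sigma>1$, put
$$\phi(u)=N^{-g(\sigma\sqrt u)},\qquad m=\lceil\phi(U)/\phi(1)\rceil .$$
Write $A\ll B$ when $A/B\le N^{-\Omega(1)}$. We take $\sigma$ close enough to $1$ that $\sigma^2u_0<1$ and $\phi(1)\phi(2)/\phi(3)\ll1/N$. Note that $\phi(1)\gg1/N$.

The derivative of $\log_N\phi(u)$ is $-sg'(s)/(2u)$ at $s=\sigma\sqrt u$. Hence $\log_N\phi$ is strictly increasing, strictly concave, and independent of $N$. For constants $0<\alpha<\alpha'$ and $\Delta>0$, it follows that

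$$\phi(u)\,\frac{\phi(\alpha'+\Delta)}{\phi(\alpha')}\ll\phi(u+\Delta)\qquad\text{uniformly for }0<u\le\alpha. \tag{2}$$

**The Forest.** Fix an integer $J\ge1$. Let $R_j=\lambda^j$, and let $T_j$ be the power of two in $(\phi(\kappa R_j)/2,\ \phi(\kappa R_j)]$. Form a forest with $1/T_J$ roots at level $J$ and leaves at level $0$. Each node at level $j+1$ has $T_{j+1}/T_j$ children.

Take orthonormal vectors consisting of one vector $e_0$, a vector $f_v$ for each node $v$, and vectors $e_{w,1},\dots,e_{w,m}$ for each level-one node $w$. Place a root $v$ at $o_v=\sqrt{R_{J+1}}\,f_v$. Place a node $v$ of level $j<J$ at
$$o_v=o_{\mathrm{parent}(v)}+\sqrt{R_{j+1}-R_j}\,f_v .$$

**The Distribution.** We use three kinds of points.

1. *Ordinary points.* For each leaf $v$ with parent $w$ and each $b\le m$, put mass $T_0/m$ at $o_v+e_{w,b}$.
2. *Targets.* For each level-one node $w$ and each $b\le m$, use the points $o_w+(1+t)e_{w,b}+\sqrt{u-u_0}\,e_0$ for $u\in[u_0,1]$. Those with parameter at most $u$ receive total mass $\phi(u)$.
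3. *Decoys.* For each node $v$ of level $j$, use the points $o_v+\sqrt{u-R_j}\,e_0$ for $u\in(R_j,R_{j+1}]$, with measure $d\phi(u)$.

Points of the first two kinds have label $(w,b)$. The ordinary points have total mass $1$. The targets have mass $m\phi(1)/T_1\ll1$, because $U<\kappa\lambda$. The decoys have mass at most $\sum_j\phi(\lambda R_j)/T_j\ll1$, because $\lambda<\kappa$. Normalizing therefore changes all masses by a factor $1-o(1)$. It gives a distribution $\mu$ under which the query is ordinary with probability $1-o(1)$.

**Lemma 3 (The Profile Is Followed).** *If $J\to\infty$ slowly enough with $N$, the workload $\nu=\mu$ follows $g$.*

*Proof.* First keep $J$ fixed, and let $q$ be ordinary. Its squared distance to its level-$j$ ancestor is $R_j$. A target with its label, or a decoy of one of its ancestors, lies at squared distance exactly $u$, the parameter of that point. Together these points contribute mass exactly $\phi(u)$ to $B(q,\sqrt u)$, for every $u\in[u_0,R_{J+1}]$.

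Other trees lie beyond this range. The remaining points of $q$'s tree fall into the following families, where $i$ is the level of their lowest common ancestor with $q$.

| Family | Squared distance from $q$ | Mass up to that distance is at most |
|---|---|---|
| $q$ itself | $0$ | $T_0/m$ |
| Other ordinary points, same label | $2\lambda-2$ | $T_1/m$ |
| Ordinary points, other labels | $2R_i$ | $T_i$ |
| Decoys of non-ancestors at level $j<i$ | $u+2(R_i-R_j)$ | $(T_i/T_j)\phi(u)$ |
| Targets with other labels, $i\ge1$ | $u+2+2t+2(R_i-R_1)$ | $m(T_i/T_1)\phi(u)$ |

The first mass is at most $\phi(1)\phi(2)/\phi(3)\ll1/N$. In each other row, the mass is $\ll$ the value of $\phi$ at the listed squared distance:

- In row two, (2) gives $T_1/m\le\phi(1)\phi(\kappa\lambda)/\phi(U)\ll\phi(1+\kappa\lambda-U)\le\phi(2\lambda-2)$.
- In row three, use $\kappa<2$.
- In row four, apply (2) with $\alpha=\lambda R_j$, $\alpha'=\kappa R_j$, and $\Delta=\kappa(R_i-R_j)$.
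- In row five, concavity gives $m\phi(u)\le2\phi(u+U-1)\ll\phi(u+2+2t)$. If $i>1$, then also apply (2) with $\alpha=3+2t$, $\alpha'=\kappa\lambda$, and $\Delta=\kappa(R_i-R_1)$.

There are $O(J^2)$ families. Thus (1) holds with $r_q=1/\sigma$ for $s_0\le s\le\sigma\sqrt{R_{J+1}}$, where $s_0<1$ does not depend on $J$. Since this is true for every fixed $J$, it remains true when $J$ grows slowly enough. ∎

**Lemma 4 (One Label per Computation).** *For any distance-based index and any $\tau$, the probability that it makes at most $\tau$ computations and that its $k$ outputs include a true $k$-nearest neighbor is at most $(\tau+k)/m+o(1)$.*

*Proof.* For an ordinary query, all points without its label are at distance greater than $1$. Its own targets are within distance $1$ and have mass $\gg1/N$. So with probability $1-o(1)$, all $k$ nearest neighbors carry the query's label.

Now condition on the dataset, the index's random choices, and the leaf of an ordinary query. The index $b$ is still uniform among $m$ values. For each data point $x$, the distance $|q-x|$ has the same *default* value for all labels other than that of $x$.

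Run the search on default answers for at most $\tau$ computations. The points it examines or returns carry at most $\tau+k$ labels. If the true label is not among them, the real run is identical. It then either exceeds $\tau$ computations or returns no point with the true label. ∎

**Completing the Bound.** We have $\log_Nm=g(\sigma)-g(\sigma\sqrt U)+o(1)$. Take $U$ close to $2+\sqrt3$ and $\sigma$ close to $1$, so that $m\ge N^{1-g(\theta_*)-\delta/3}$. Apply Lemma 4 with $\tau=N^{1-g(\theta_*)-\delta/2}$. By Markov's inequality, an index with the stated expected cost exceeds $\tau$ with probability $o(1)$. This proves Theorem 2(a) for in-distribution workloads.

***Discussion 1:* Ambient Dimension.** The construction uses polynomially many dimensions. With exact distances this is unavoidable, since $d+1$ suitable computations determine all the others.

If distances may carry an adversarial relative error $\xi$, then dimension $O(\xi^{-2}\log N)$ suffices. Apply a Johnson–Lindenstrauss map [15] to the polynomially many base points, keep the coordinate $e_0$, and report the original distances. For a small constant $\xi$, the nearest neighbors still carry the query's label, so Lemma 4 still holds. The profile is then followed up to a factor $1\pm\xi$ in the radius.

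## 5 A Matching Upper Bound

We now show that no in-distribution workload is harder than the one above. Call $q$ *$(\theta,K)$-regular* if
$$F_q(\theta r)\le K\max\{F_q(r),1/N\}\qquad\text{for all }r\ge0 .$$
This condition concerns only balls centered at $q$.

**Theorem 5 (In-Distribution Search).** *Fix $\theta>\sqrt{2+\sqrt3}$. Given $K\ge1$ and $N$ independent draws from an unknown distribution $\mu$ on $\mathbb R^d$, one can build a randomized distance-based index of polynomial size and cost $O(K\log^8N)$. For $q\sim\mu$, the probability that $q$ is $(\theta,K)$-regular and its nearest neighbor is missed is $O(1/\log N)$. The constants depend only on $\theta$.*

We claim no bound on construction time. Section 5.1 reduces the search to a sequence of stages. Section 5.2 supplies the geometry, and Section 5.3 builds the index.

### 5.1 From Profiles to Stages

**Lemma 6 (Profiles Give Regularity).** *If a workload follows $g$ and $\theta>1$, then with probability $1-o(1)$ the query is $(\theta,N^{1-g(\theta)+o(1)})$-regular.*

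*Proof.* Let $G=\min\{g,1\}$, with $G(0)=1$. By (1) and monotonicity, $\max\{F_q(sr_q),1/N\}=N^{-G(s)+o(1)}$ uniformly over $s\ge0$. For $s\ge1$, we have $G(s)-G(\theta s)\le g(1)-g(\theta)$, because $-sg'(s)$ is nonincreasing. For $s<1$, the same bound follows from $G(\theta s)\ge g(\theta)$. ∎

Taking $\theta$ close to $\theta_*$, Theorem 5 and Lemma 6 give the in-distribution case of Theorem 2(b) for $k=1$. For fixed $k>1$, split the data into $\lceil\sqrt{\ln N}\rceil$ nearly equal groups and search each. With probability $1-o(1)$, every search succeeds and the $k$ nearest neighbors lie in different groups.

**Stages.** Put $\hat K=\lceil K\ln^3N\rceil$. Consider prefixes of the dataset of sizes $N,\lceil N/2\rceil,\dots$, stopping at the first size that is at most $\hat K$. The search scans the smallest prefix and then works upward, breaking ties by position in the dataset.

A *stage* handles a prefix $X$ of size $n>\hat K$. It receives the nearest neighbor $x$ of $q$ among the first $\lceil n/2\rceil$ points, and must find the nearest neighbor $y$ in $X$. Write $r=|q-x|$, and fix $\theta_1\in(1,\theta)$. Call $q$ *good* for the stage if $r=0$ or

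$$|X\cap B(q,\theta_1r)|\le\hat K\quad\text{and}\quad|X\cap B(q,\theta_1^2r)|\le\hat K^2. \tag{3}$$

**Lemma 7 (Regular Queries Are Good).** *A fixed $(\theta,K)$-regular query is good for a given stage with probability $1-O(N^{-4})$.*

*Proof.* Let $p=8\ln N/n$, and let $\rho$ be the least radius with $F_q(\rho)\ge p$. Then $\Pr[r>\rho]\le N^{-4}$, which settles the case $\rho=0$. Otherwise $F_q(\theta_1\rho/\theta)<p$, so regularity gives $F_q(\theta_1\rho)\le Kp$ and $F_q(\theta_1^2\rho)\le K^2p$. The expected numbers of points in these balls are at most $8K\ln N$ and $8K^2\ln N$. Chernoff bounds give (3). ∎

### 5.2 Why Short Lists Suffice

Each stage will compute an estimate $c$ of the query whose error $q-c$ is almost orthogonal to nearly all nearby data. It will then look up a list of candidates stored for $c$. We show that short lists serve almost all queries.

Fix $\theta_0>\sqrt{2+\sqrt3}$. For a tolerance $\eta>0$, define the *exceptional set*
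$$E(q,c)=B(q,\theta_0)\ \cup\ \{z\in B(c,3.2):|\langle q-c,z-c\rangle|>\eta\}.$$
In the next lemma, the $q_i$ are queries with a common neighbor $y$, and $q_i'$ is another query with the same estimate as $q_i$.

**Lemma 8 (Forbidden Configuration).** *There are $\eta>0$ and $H\ge2$, depending only on $\theta_0$, such that no Euclidean space contains points $y$ and $c_i,q_i,q_i'$, for $1\le i\le H$, satisfying both conditions below.*

1. *The distances $|q_i-y|$, $|q_i-c_i|$, and $|q_i'-c_i|$ are at most $1+\eta$. The last two differ by at most $2\eta$.*
2. *For all $i\ne j$, we have $y,q_j,q_j'\notin E(q_i',c_i)$ and $q_j'\notin E(q_i,c_i)$.*

*Proof.* Suppose such a configuration exists for every $H$, with $\eta=1/H$. Put $y$ at the origin. The points are uniformly bounded, so a subsequence of their Gram matrices converges entrywise. The limit is the Gram matrix of infinite sequences $c_i,q_i,q_i'$ in a Hilbert space. These satisfy condition 1 with $\eta=0$. Each exclusion $z\notin E(q,c)$ in condition 2 becomes

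$$|z-q|\ge\theta_0,\qquad\text{and}\qquad \langle q-c,z-c\rangle=0\ \text{ if }|z-c|<3.2 . \tag{4}$$

Since $|c_i|\le2$, applying (4) to $z=y$ gives $|q_i'|^2=|q_i'-c_i|^2+|c_i|^2\le5$.

Pass to a subsequence along which $c_i,q_i,q_i'$ converge weakly to $\bar c,\bar q,\bar q'$. We may also assume that their squared distances to these limits converge, to $V_c,V_q,V_{q'}$. For any two of the sequences,
$$D(a,b):=\lim_i\lim_j|a_i-b_j|^2=V_a+V_b+|\bar a-\bar b|^2 ,$$
and $|a_i-b_i|^2=D(a,b)-2\langle a_i-\bar a,b_i-\bar b\rangle+o(1)$. In particular,
$$D(c,q')\le1+2\sqrt{V_cV_{q'}}\le1+4\sqrt5<3.2^2 .$$
Thus $|q_j'-c_i|<3.2$ when $i$ is large and $j$ is large in terms of $i$. We always have $|q_j-c_i|\le3$. For such $i$ and $j$, all the orthogonality relations in (4) apply. Put $A=|\bar q-\bar q'|^2$. We draw two conclusions.

First, $q_i-c_i$ and $q_i'-c_i$ have equal length and are both orthogonal to $q_j'-c_i$. Hence $|q_i-q_j'|=|q_i'-q_j'|$. In the limit, $V_q+V_{q'}+A=2V_{q'}$, so $V_{q'}=V_q+A$.

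Second, $q_i'-c_i$ is orthogonal to $q_j-q_j'$. In the limit, $\bar q'-\bar c$ is orthogonal to $\bar q-\bar q'$. Hence $A\le|\bar q-\bar c|^2\le1$.

Let $t=|\bar q|$. Then $V_q\le1-t^2$, and so $V_{q'}\le2-t^2$. The distance bounds in (4) now give
$$\theta_0^2\le D(q,q')=2V_{q'}\le4-2t^2,$$
$$\theta_0^2\le\lim_i|q_i'|^2=V_{q'}+|\bar q'|^2\le2-t^2+(1+t)^2=3+2t .$$
These are the two limits of Section 4.1. Their minimum is at most $2+\sqrt3$, a contradiction. ∎

**Records.** A *state* $S$ specifies a center $c_S$ and a number $h_S$. Given a finite collection $Y$ of points, a *record* is a triple $(q,S,y)$ with $y\in Y$ and

$$|q-y|\le1+\eta,\qquad |q-c_S|\le1+\eta,\qquad \big||q-c_S|-h_S\big|\le\eta. \tag{5}$$

Its *query* is $q$, its *answer* is $y$, and its exceptional set is $E(q,c_S)$. A table of lists $L(S)\subseteq Y$ *misses* the record if $y\notin L(S)$.

**Lemma 9 (Short Lists).** *Consider finitely many positively weighted records of total weight $W$, and let $\Gamma\ge1$. Suppose that each record's exceptional set contains at most $\Gamma$ points of $Y$, and contains the queries of records of total weight at most $\Gamma$. For every $\beta\in(0,1]$, some table with lists of size at most $\ell=\lceil5H^2\Gamma/\beta^2\rceil$ misses weight at most $\beta(W+|Y|)$.*

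*Proof.* Let $W_S$ be the weight of state $S$, and let $L(S)$ hold its $\ell$ heaviest answers. Keep only the missed records. Then repeatedly delete all records of a state $S$ whose remaining weight is below $\beta W_S$, or all records of an answer whose remaining weight is below $\beta$. These deletions remove weight at most $\beta(W+|Y|)$. We show that nothing survives.

Suppose otherwise, and write $w(\cdot)$ for surviving weight. For surviving states and answers,
$$w(y)\ge\beta,\qquad \frac{w(S,y)}{w(S)}\le\frac{W_S/\ell}{\beta W_S}=\frac1{\beta\ell}.$$
Draw $y$ in proportion to its weight. Independently for $i=1,\dots,H$, draw a record $e_i$ with answer $y$, and then a record $e_i'$ with the same state as $e_i$. Each draw is in proportion to weight. Let $q_i,q_i'$ be their queries and $c_i$ their common center. Condition 1 of Lemma 8 holds by (5).

For $i\ne j$ and any surviving record $e$, we have three bounds.

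- Given $e_i'$, with state $S$, the law of $y$ is $w(S,y)/w(S)\le1/(\beta\ell)$.
- Given $e_i'$, the probability that $e_j=e$ is therefore at most $\frac1{\beta\ell}\cdot\frac{w(e)}\beta$.
- Given $y,e_i,e_i'$, the probability that $e_j'=e$ is $\frac{w(S_e,y)}{w(y)}\cdot\frac{w(e)}{w(S_e)}\le\frac{w(e)}{\beta^2\ell}$, where $S_e$ is the state of $e$.

By the hypothesis on exceptional sets, each of the four exclusions in condition 2 fails with probability at most $\Gamma/(\beta^2\ell)$. The sum over all pairs $i\ne j$ is below one. Some outcome therefore contradicts Lemma 8. ∎

### 5.3 The Index

Choose $\sqrt{2+\sqrt3}<\theta_0<\theta_1<\theta$, and take $\eta$ from Lemma 8. Let $\xi\le\eta/18$ be a sufficiently small positive constant, and put $\beta=1/\ln^2N$. We describe one stage.

A power $R$ of $1+\xi$ is a *scale of* $z\in X$ if
$$|X\cap B(z,R/2)|\le\hat K<|X\cap B(z,4R)| .$$
The scales of a point lie within a factor $8$ of each other, so each point has $O(1)$ of them.

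**Step 1: Easy Cases.** If $r=0$, return $x$. Otherwise round $r$ up to a power $R$ of $1+\xi$. If $B(x,2R)$ holds at most $\hat K$ points of $X$, scan them and return the best, which is $y$.

In the remaining case, $R$ is a scale of both $x$ and $y$ for every good query. Indeed, the balls of radius $R/2$ around them lie in $B(q,\theta_1r)$, and those of radius $4R$ contain $B(x,2R)$. If $R$ is not a scale of $x$, the stage gives up.

**Step 2: Centering.** This step is a perceptron-style iteration, starting from $c=x$. Call $z\in X\cap B(c,3.5R)$ *informative* if $|\langle q-c,z-c\rangle|>\xi R^2$. Compute the distances from $q$ to $\lceil2\hat K\ln N\rceil$ random points of $X\cap B(c,3.5R)$. If some sampled $z$ is informative, update
$$c\leftarrow c\pm\tfrac{\xi}{13}(z-c),$$
using the sign of the inner product, and repeat. Otherwise stop.

The test uses only distances. The center is an affine combination $c=\sum_i\alpha_iz_i$ of examined points, so
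$$|q-c|^2=\sum_i\alpha_i\big(|q-z_i|^2-|c-z_i|^2\big).$$
The inner product then follows from the law of cosines. Each update lowers $|q-c|^2$ by at least $\xi^2R^2/13$. Hence there are at most $13/\xi^2$ updates, and $|q-c|\le R$ throughout.

With probability $1-O(N^{-2})$, at most a $1/\hat K$ fraction of $X\cap B(c,3.5R)$ is informative at the end. We then call the query *centered*. Each uninformative point of this ball satisfies
$$|q-z|^2\le(13.25+2\xi)R^2\le\theta_1^4r^2,$$
because $\theta_1^4>13.9$. By (3), a good centered query has at most $\hat K^2$ uninformative points, and hence at most $2\hat K$ informative ones.

**Step 3: Lookup.** Let $h$ be $|q-c|/R$ rounded down to a multiple of $\xi$. Scan the list stored for the state $S=(R,c,h)$ and return its best point. There are $O(n)$ scales, and each center is specified by $O(1)$ data points and signs. So there are only $n^{O(1)}$ states.

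**Choosing the Lists.** Lemma 9 chooses lists for a known query distribution. Since we do not know $\mu$, we guard against all query distributions that the dataset makes plausible.

Draw a Gaussian linear map $\Pi$ into dimension $d'=O(\xi^{-2}\log N)$. For any fixed $3N$ points, it preserves all squared distances within a factor $1\pm\xi$ with probability at least $1-1/N$ [15].

Consider a triple $(\tilde q,S,y)$ with $\tilde q\in\mathbb R^{d'}$, $S=(R,c,h)$, and $y\in X$. Interpret it in the projected space, with center $\Pi c$, answer $\Pi y$, and unit of length $R$. Call it *admissible* if it satisfies (5), $R$ is a scale of $y$, and its exceptional set contains at most $3\hat K$ points of $\Pi X$.

Call a finitely supported weighting of admissible records *plausible* if it meets two requirements:

- Its total weight is at most $n$.
- It puts query weight at most $12\hat K$ in the exceptional set of every admissible record, whether or not that record is in its support.

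Given a plausible weighting, apply Lemma 9 separately to each $R$, with $\Gamma=12\hat K$ and with $Y$ the projected points that have scale $R$. Each point has $O(1)$ scales. We thus obtain a table with lists of size $O(\hat K/\beta^2)$ that misses weight $O(\beta n)$.

There are finitely many such tables, the plausible weightings form a convex set, and missed weight is linear in the weighting. By the minimax theorem, a single distribution over tables has expected missed weight $O(\beta n)$ against every plausible weighting. It depends only on $X$ and $\Pi$. The index stores one draw from it.

**Lemma 10 (Real Queries Are Plausible).** *Draw a set $Q$ of $n$ independent queries from $\mu$. Run Steps 1 and 2 on each, starting from its correct point $x$. Give weight one to $(\Pi q,S,y)$ for each good centered query that reaches Step 3. With probability $1-O(1/N)$, this weighting is plausible.*

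*Proof.* The final centers do not depend on $\Pi$. We may therefore assume that $\Pi$ preserves the squared distances among $X$, $Q$, and these centers. Then (5) holds for each weighted triple.

Suppose $z\in X$ and $\Pi z$ lies in the exceptional set of such a triple. If it lies in the ball part, then $|z-q|\le\theta_0R/\sqrt{1-\xi}\le\theta_1r$. Otherwise $|z-c|\le3.5R$. In that case, projection changes $\langle q-c,z-c\rangle$ by at most $\frac\xi2(1+3.5^2+4.5^2)R^2\le17\xi R^2$, so $z$ is informative. There are at most $\hat K+2\hat K$ such points, so the triple is admissible.

It remains to bound the query weight, which we do by Vapnik–Chervonenkis symmetrization [16]. Every exceptional set is a fixed Boolean combination of two balls and two halfspaces in $\mathbb R^{d'}$. Balls and halfspaces have VC dimension $d'+1$. By Sauer's lemma, these sets cut out only $e^{O(\log^2N)}$ subsets of $\Pi X\cup\Pi Q$.

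Condition on $\Pi$ and on the $n$ unordered pairs formed by the $i$-th data point and the $i$-th query. Since both come from $\mu$, independent fair coins decide which member of each pair is data. Consider a subset of size $M>12\hat K$. By Hoeffding's inequality, it contains at most $M/4$ data points with probability at most $e^{-M/8}$.

Since $\hat K\ge\ln^3N$, a union bound applies. With probability $1-O(1/N)$, every exceptional set with at most $3\hat K$ data points contains at most $12\hat K$ queries. ∎

*Proof of Theorem 5.* Regard the actual query as a uniformly random member of $Q$. Given $X$ and $\Pi$, the table is independent of $Q$ and of the samples in Step 2. By Lemma 10, the probability that the query is good, centered, and missed in Step 3 is $O(\beta+1/N)$.

Add the failure probabilities of Lemma 7 and Step 2, and sum over the $O(\log N)$ stages. The total is $O(1/\log N)$. Each stage makes $O(\hat K/\beta^2)=O(K\log^7N)$ distance computations, and it stores polynomially much information for each of polynomially many states. ∎

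## 6 Out-of-Distribution Queries

The limit $4-2t^2$ arose because queries had to be typical data points. Without that requirement, $t$ can approach $1$, and the remaining limit $3+2t$ approaches $5$. This section proves both parts of Theorem 2 for $\theta_*=\sqrt5$.

**The Lower Bound.** Fix $0<t<1$, $1<U<3+2t$, and $1<\sigma<1/t$. Define $\phi$ and $m$ as in Section 4.2, and take orthonormal vectors $e_0,\dots,e_m$. Let $\nu$ be uniform on $e_1,\dots,e_m$. The data distribution has two parts.

- Targets of label $b$ lie at $(1+t)e_b+\sqrt{u-t^2}\,e_0$ for $u\in[t^2,1]$, with cumulative mass $\phi(u)$.
- Decoys lie at $\sqrt{u-1}\,e_0$ for $u>1$, with measure $d\phi(u)$.

The total mass is $1+o(1)$, and we normalize it. For $u\ge t^2$, the decoys and the query's own targets contribute $\phi(u)$ to $B(q,\sqrt u)$. Other targets lie at squared distance $u+2+2t$ and have cumulative mass at most $m\phi(u)\ll\phi(u+2+2t)$. So the workload follows $g$. The proof of Lemma 4 applies unchanged, and taking $U$ close to $5$ and $\sigma$ close to $1$ proves Theorem 2(a).

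**A Graph That Matches It.** Fix $\sqrt5<\theta_1<\theta$, and build one layer for each prefix $X$ of Section 5.1. Within a layer, connect $x$ to $y$ if some ball $B(z,r)$ with $r>0$ contains both and satisfies $|X\cap B(z,\theta_1r)|\le\hat K$. We call this ball a *witness*. Its center may be any point of $\mathbb R^d$. The search scans the smallest layer and then takes one greedy step in each larger layer.

**Theorem 11 (Arbitrary Queries).** *For fixed $\theta>\sqrt5$, every layer has degree $O(\hat K)$, so the search costs $O(K\log^4N)$. For each fixed $(\theta,K)$-regular query, it finds the nearest neighbor with probability $1-O(1/N)$ over the dataset.*

*Proof.* For a good query with $r>0$, the ball $B(q,r)$ witnesses the edge from $x$ to $y$. Lemma 7 therefore gives correctness.

To bound the degree of $x$, choose a witness $B(z_y,r_y)$ for each neighbor $y$. Let $B(z,R)$ be the largest. Neighbors with $r_y\le R/2$ lie in $B(z,2R)$, so there are at most $\hat K$ of them. Choose $\xi>0$ with $5(1+\xi)^2<\theta_1^2$. Split the other neighbors into $O(1)$ classes, each with radii in an interval $(\rho/(1+\xi),\rho]$.

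Draw $y$ and $y'$ independently and uniformly from one class. Since $|z_y-x|\le\rho$ and $|y-x|\le2\rho$, Cauchy–Schwarz gives
$$\mathbb E|z_y-y'|^2=\mathbb E|z_y-y|^2+2\,\mathbb E\langle z_y-\mathbb Ez_y,\ y-\mathbb Ey\rangle\le\rho^2+4\rho^2 .$$
By Markov's inequality, some ball $B(z_y,\theta_1r_y)$ contains at least a $1-5(1+\xi)^2/\theta_1^2$ fraction of the class. That ball holds at most $\hat K$ points, so the class has size $O(\hat K)$. ∎

Lemma 6 and the grouping argument after it now complete the proof of Theorem 2.

***Discussion 2:* What Remains for Graphs.** For in-distribution queries, the best ratio achievable by beam search on a graph lies between $\sqrt{2+\sqrt3}$ and $\sqrt5$. The index of Section 5 reaches the lower value by using distances to far points, which beam search would discard. We leave open whether a graph can do as well. Our upper bounds make no claim about the graphs that HNSW and Vamana actually build.

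## 7 Conclusion

An LID curve does not determine search cost, since data with LID equal to $a\ln N$ can admit logarithmic search. It does determine the best guarantee available to a distance-based index on i.i.d. Euclidean data. Up to an arbitrarily small change in the exponent, that guarantee is the population of the outer ball proposed in [1]. The ball's radius ratio is $\sqrt{2+\sqrt3}$ when queries are drawn like the data, and $\sqrt5$ when they are unrestricted. A smaller exponent requires further assumptions on the data or another form of access to the query.
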